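# The Price of Completing Inverse Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muggleton made *Inverse Entailment* (IE) complete for Horn theories by enlarging its bottom set, which is finite in the function-free case. This paper shows that beyond that case no completion of IE gives a decision procedure for induction. Here *induction* is the following problem, in logic without equality: given a clausal background theory and positive and negative example clauses, does some single clause in the same symbols explain all the positive examples and none of the negative ones? The main theorem classifies this problem for every finite signature, constants being freely available. If the signature admits only function-free clauses, induction is decidable. For every other signature it is exactly one Turing jump harder than entailment: $\Sigma^0_1$-complete if all symbols are at most unary, and $\Sigma^0_2$-complete otherwise. In particular it is undecidable for a fixed Horn theory with one unary predicate and one unary function symbol. When all symbols are at most unary, the boundary lies exactly at the incompleteness found by Yamamoto. The original IE uses one instance of the hypothesis per positive example, and it is decidable whether it yields a solution, not necessarily Horn. With two instances the question is undecidable.

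## 1 Introduction

In [18] Yamamoto gives an example, about odd and even numbers, in which *Inverse Entailment* (IE) [9] misses the intended hypothesis because the hypothesis has to be used twice. In [10] Muggleton restores completeness by enlarging the bottom set. The enlarged set is finite for function-free theories, and Yamamoto's example is treated there after its successor function has been removed. Later methods are complete for arbitrary clausal theories [7, 19]. In these results completeness means that every correct hypothesis can be reached. It does not mean that a search for an hypothesis fitting all the examples will end.

Is there a complete form of IE which terminates in the presence of function symbols, at least where entailment is decidable? It is shown below that there is not. The table gives the status of three problems for each finite signature, without equality and with constants freely available. Induction is the problem of deciding whether one clause, in the symbols of the input, fits the given positive and negative examples.

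| Signature | Entailment | Induction by original IE | Induction |
|---|---|---|---|
| admits only function-free clauses | decidable | decidable | decidable |
| any other with all arities at most 1 | decidable | decidable | $\Sigma^0_1$-complete |
| all the rest | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete | $\Sigma^0_2$-complete |

The entailment column is classical [2], and the first row follows by the methods of Plotkin [13] and of Nienhuys-Cheng and de Wolf [11]. The main work is in the middle row, which contains Yamamoto's example. There the original IE is decidable for arbitrary clausal background theories, provided non-Horn hypotheses are admitted. Every extension which also finds hypotheses used twice is undecidable, even for a fixed Horn theory with a single predicate.

Plotkin [14] proved a general form of the generalisation problem unsolvable, in a language where deduction is already undecidable. Undecidable separation problems over decidable logics are known for description logics with binary relations [3, 5]. For unary predicates and a successor function, Fortin et al. [4] show that examples can be separated in polynomial space by queries built from "next" and "eventually" under Horn ontologies. Such queries do not derive new facts, as an hypothesis does. Two ideas below are borrowed. An unknown delay serves as the width of a computation, as in parametric temporal logic [1]. Regular models are used to pass between infinite and finite conditions, as in [3]. The principal new step is Lemma 2, in which three examples force an arbitrary clause to act as such a delay.

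Definitions are collected in Section 2. Section 3 gives the decision procedure for the original IE, and Section 4 proves undecidability for two uses. Section 5 treats hypotheses with several clauses or invented symbols. The classification is proved in Section 6 and discussed in Section 7.

## 2 Preliminaries

Logical terminology follows [12] and recursion-theoretic terminology follows [17]. Equality is not used. Completeness for $\Sigma^0_1$ and $\Sigma^0_2$ is under many-one reductions.

### 2.1 Clauses and signatures

Clauses are finite sets of literals and theories are finite sets of clauses. A clause $C$ *subsumes* a possibly infinite set of literals $X$, written $C\succeq X$, if $C\theta\subseteq X$ for some substitution $\theta$. For a clause $E$, the theory $\overline E$ consists of the complements of the literals of $E$, with each variable $x$ replaced by a Skolem constant $c_x$.

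A *signature* is a finite set of predicate symbols and of function symbols of positive arity. Clauses over a signature may contain any constants. A signature, clause or theory is *monadic* if all its symbols have arity at most 1.

A monadic literal contains at most one variable. The *components* of a monadic clause are its individual ground literals and, for each variable, the set of literals containing that variable. Components share no variables, so a clause is true in an interpretation if and only if one of its components is.

### 2.2 Tasks and bottom sets

**Definition 1. Induction.** *A task is a triple $T=(B,\mathcal E^+,\mathcal E^-)$ of theories: the background, the positive examples and the negative examples. A clause or theory $H$ covers $E$ if $B\cup H\models E$. It fits $T$ if it covers every positive example and no negative example. A solution is a single clause which fits $T$ and uses only symbols occurring in $T$. Induction is the problem of deciding whether a task has a solution.*

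Ground terms and Herbrand interpretations are formed from the symbols of $T$ and the Skolem constants of its examples. A constant is added if there is none. Thus $H$ covers $E$ if and only if it is false in every Herbrand model of $B\cup\overline E$, provided it uses only symbols of $T$.

For a Herbrand interpretation $M$, let $\mathrm{BOT}(M)$ be the set of ground literals false in $M$. A clause is false in $M$ if and only if it subsumes $\mathrm{BOT}(M)$. The enlarged bottom set of [10] is $\mathrm{BOT}(M)$ for the least model $M$ of $B\cup\overline E$. The original bottom set $\bot(B,E)$ of [9, 18] is the intersection of the sets $\mathrm{BOT}(M)$ over all Herbrand models of $B\cup\overline E$.

**Definition 2. Uses.** *A clause $H$ covers $E$ in $k$ uses if $B\cup\overline E$ together with some $k$ ground instances of $H$ is unsatisfiable. A $k$-use solution is a solution which covers each positive example in $k$ uses.*

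Negative examples are always tested by full entailment. Clearly $H$ covers $E$ in one use if and only if $H\succeq\bot(B,E)$, that is, if and only if the original IE derives $H$ from $E$. Accordingly, *induction by original IE* is the problem of deciding whether a task has a one-use solution.

*Example 1.* **Yamamoto's example.** Let

$$B=\{even(0),\ \ even(s(x))\leftarrow odd(x)\},\qquad E=odd(s^3(0)).$$

Then $\bot(B,E)=\{odd(s^3(0)),\neg even(0)\}$. The clause $odd(s(x))\leftarrow even(x)$ does not subsume this set. It covers $E$ in two uses, with $x=0$ and $x=s^2(0)$.

### 2.3 Herbrand models of monadic theories

In a monadic task, identify the term $f_k(\dots f_1(c))$ with the word $cf_1\dots f_k$. A Herbrand interpretation is then a tuple of sets of words, one for each predicate. A nullary predicate is read at the empty word. Being a model of a given theory is expressible in the monadic second-order logic (MSO) of the tree of words. This translation is standard (compare [6]).

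**Theorem 1. Rabin [15, 16].** *The MSO theory of the tree of words over a finite alphabet, with one successor function for each letter, is decidable. If an MSO formula with free set variables is satisfiable in this tree, then it is satisfied by regular sets, which can be computed.*

Hence monadic entailment is decidable, and MSO-definable sets of words are effectively regular. For a regular set $L$, the relation $v\in uL$ is MSO-definable.

A set of literals is called *regular* if, for each unary predicate and each sign, its arguments form a regular set. For a set $X$ of ground literals and a ground term $t$, let $X/t$ be the set of literals $l(x)$ containing the variable $x$ such that $l(t)\in X$. A regular language has finitely many left quotients. So if $X$ is regular there are only finitely many sets $X/t$, all regular and computable.

The *type* of $t$ in an interpretation is $X/t$, where $X$ is the set of true ground literals. A regular interpretation has finitely many types.

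## 3 The original IE on monadic tasks

Bottom sets of monadic tasks may be infinite. Nevertheless no depth bound has to be supplied.

**Theorem 2. Decidability for one use.** *There is an algorithm which, given a monadic task with an arbitrary clausal background, decides whether it has a one-use solution and returns one if it has. The solution need not be Horn.*

**Proof.** A clause subsumes $\bot(B,E)$ if and only if all its components do. It fails to cover a negative example $D$ if and only if some component fails to cover $D$. It is therefore enough to look, for each $D\in\mathcal E^-$, for one component which subsumes $\bot(B,E)$ for all $E\in\mathcal E^+$ and does not cover $D$. If all these searches succeed, the union of the components, standardised apart, is a one-use solution. Otherwise there is none.

Fix $D$. Each bottom set is MSO-definable, and so effectively regular. A ground literal is a suitable component if and only if it uses only symbols of the task, lies in every $\bot(B,E)$, and does not lie in $\bot(B,D)$. This is decidable by Theorem 1.

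A component $C(x)$ subsumes $\bot(B,E)$ if and only if $C\subseteq\bot(B,E)/t$ for some $t$. So the remaining candidates are the finite subsets of the sets

$$R=\bigcap_{E\in\mathcal E^+}\bot(B,E)/t_E .$$

There are finitely many such sets $R$, and they are regular and computable. For each, consider the following statement.

> $(*)$ $B\cup\overline D$ has a Herbrand model in which the type of every ground term contains a member of $R$.

This is an MSO sentence, so it can be decided. If some finite $C\subseteq R$ does not cover $D$, then a model of $B\cup\overline D\cup\{C\}$ witnesses $(*)$. Conversely, if $(*)$ holds, Theorem 1 supplies a regular witness $M$. Choose one member of $R$ from each of the finitely many types of $M$. The chosen literals form a finite clause $C\subseteq R$ which is true in $M$, and so does not cover $D$. ∎

## 4 Two uses of the hypothesis

This section uses one unary predicate $p$, one unary function symbol $s$ and no constants. Write $[i]$ for the atom $p(s^i(x))$. A Herbrand interpretation is identified with the set of $i\in\mathbb N$ for which $p(s^i(c_x))$ is true. The intended hypotheses are

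$$H_N:\quad [N]\leftarrow[0],[2]\qquad(N\ge3).$$

### 4.1 The machine and its layout

Fix a deterministic Turing machine with one tape, infinite to the right, for which

$$K=\{n\mid\text{the machine visits finitely many cells on input }n\}$$

is $\Sigma^0_1$-complete. A universal machine which also records its number of steps on the tape will do. A halting configuration is taken to be its own successor.

A configuration is a word $\vdash a_1\dots a_k\dashv$ with $k\geq1$, where $\vdash$ and $\dashv$ are end markers and one $a_i$ carries the state. Its successor has the form

$$\vdash\ \delta(\vdash,a_1,a_2)\ \dots\ \delta(a_{k-1},a_k,\dashv)\ \ \varepsilon(a_k).$$

The values of $\delta$ are letters other than markers. The word $\varepsilon(a_k)$ is $\dashv$, preceded by one new letter if the head moves onto a new cell. Number the letters $0,\dots,\ell-1$, with $\vdash$ numbered $0$. Let $W_0,W_1,\dots$ be the configurations on input $n$. Their lengths are bounded if and only if $n\in K$.

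Divide $\mathbb N$ into *blocks* of length $m=2000\ell+1000$. Put $o(a)=2000a+1000$ and

$$\begin{aligned}
\Lambda_0&=\{0,1,1800\}\cup\{o(a),\ o(a)+2,\ o(a)+1000\mid a<\ell\},\\
\Lambda&=\{400,500,800,802\}\cup\{jm+r\mid j\ge0,\ r\in\Lambda_0\}.
\end{aligned}$$

Modulo 1000, every member of $\Lambda$ is one of $0,1,2,400,500,800,802$. Three properties follow.

- **(L1)** The only pairs in $\Lambda$ at distance less than 20 are $(jm,\,jm+1)$, $(800,802)$ and $(jm+o(a),\,jm+o(a)+2)$.
- **(L2)** The only pair in $\Lambda$ at distance strictly between 80 and 120 is $(400,500)$.
- **(L3)** If $i>802$ and $i,\,i+200\in\Lambda$, then $i=jm+1800$ for some $j\geq 0$.

Block $j$ *outputs* the letter $a$ if position $jm+o(a)$ is true. It *receives* $a$ if position $jm+o(a)+1000$ is true. The corresponding atoms are written

$$O(j,a)=[jm+o(a)],\qquad I(j,a)=[jm+o(a)+1000].$$

### 4.2 The tasks

Let $\Phi$ abbreviate the pair of atoms $[0],[1]$, which marks the start of a block. The Horn theory $B$ consists of the following clauses.

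- **(B1)** $[m]\leftarrow\Phi$ and $[m+1]\leftarrow\Phi$.
- **(B2)** $\leftarrow\Phi,[i]$ for each $i<2m$ with $i\notin\Lambda$.
- **(B3)** $[o(a)+2]\leftarrow\Phi,[o(a)]$ for each letter $a$.
- **(B4)** The machine clauses:
  - $O(0,\vdash)\leftarrow\Phi,I(0,\vdash)$;
  - $O(1,\delta(a,b,c))\leftarrow\Phi,I(0,a),I(1,b),I(2,c)$, where $b$ is not a marker;
  - $O(j,e)\leftarrow\Phi,I(0,a),I(1,\dashv)$, where $a$ is not a marker, $1\le j\le|\varepsilon(a)|$ and $e$ is the $j$th letter of $\varepsilon(a)$.
- **(B5)** $\leftarrow\Phi,O(0,a),O(0,b)$ for $a\ne b$.
- **(B6)** $\leftarrow[3],[8]$ and $\leftarrow[3],[9]$.

The task $T_n$ has background $B$ and the two positive examples

$$E_1:\ \leftarrow[0],[2],[5],[7]\qquad\qquad E_2:\ \leftarrow[0],[2],[6],[8].$$

Writing $W_0=w_0\dots w_k$, its one negative example is

$$D_n:\ \leftarrow\Phi,[400],[500],[800],[802],O(0,w_0),\dots,O(k,w_k).$$

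Each $H_N$ covers $E_1$ in two uses, since its instances at positions 0 and 5 make $N$ and $N+5$ true, against (B6). In the same way it covers $E_2$, using positions 0 and 6.

Every Herbrand model $Y$ of $B\cup\overline{D_n}$ is a subset of $\Lambda$. Indeed (B1) makes $\Phi$ true at every position $jm$. Then (B2) at position 0 excludes the non-members of $\Lambda$ in block 0, and (B2) at position $jm$ excludes those in block $j+1$.

**Lemma 1. Delay.** *$n\in K$ if and only if some $H_N$ does not cover $D_n$.*

**Proof.** Let $n\in K$. Choose $w$ at least as large as every $|W_t|$, and put $N=wm+1000$. Let $Y$ consist of $400,500,800,802$, the position $wm+1800$, all $jm$ and $jm+1$, and the positions

$$(tw+i)m+o(a),\qquad(tw+i)m+o(a)+2,\qquad(tw+i)m+o(a)+N$$

whenever $a$ is letter number $i$ of $W_t$, counting from 0. Then $Y\subseteq\Lambda$ and $Y$ satisfies $\overline{D_n}$.

By (L1), $Y$ satisfies (B6) and $H_N$, and $\Phi$ holds only at the positions $jm$. Clauses (B1) and (B3) hold by construction. Clause (B2) holds because $jm+i\in\Lambda$ implies $i\in\Lambda$. The word $W_t$ is output starting at block $tw$. It is received starting at block $(t+1)w$, which is where the output of $W_{t+1}$ starts. By the choice of $w$, no two output words overlap and no two received words overlap. Hence (B4) and (B5) hold, and $H_N$ does not cover $D_n$.

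Conversely, let $Y$ be a Herbrand model of $B\cup\overline{D_n}\cup\{H_N\}$. It contains $800$, $802$ and $o(\vdash)=1000$, and by (B3) it contains $1002$. So $800+N$ and $1000+N$ are in $Y\subseteq\Lambda$. By (L3), $N=wm+1000$ for some $w\ge0$.

By (B3) and $H_N$, a letter output by block $j$ is received by block $j+w$. Induction on $t$ using (B4) now shows that $W_t$ is output starting at block $tw$.

Suppose the lengths $|W_t|$ are unbounded. If $w\ge1$, take $t$ with $|W_t|>w$. Block $(t+1)w$ outputs $\vdash$ as part of $W_{t+1}$, and a different letter as part of $W_t$. If $w=0$, take $t$ with $|W_t|>|W_0|$. Block $|W_0|-1$ outputs both $\dashv$ and a different letter. Either case contradicts (B5), so $n\in K$. ∎

A learner is not confined to the clauses $H_N$. The next lemma shows that no other clause does better.

**Lemma 2. Forcing.** *Let $H$ be any clause over $p$ and $s$ which covers $E_1$ and $E_2$. If $H$ is true in a Herbrand model $Y$ of $B\cup\overline{D_n}$, then some $H_N$ is true in $Y$.*

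**Proof.** Some component of $H$ is true in $Y$, and it also covers $E_1$ and $E_2$. So it may be assumed that

$$H=\{\neg[u]\mid u\in U\}\cup\{[v]\mid v\in S\}$$

for finite $U,S\subseteq\mathbb N$. Put $G_1=\{0,2,5,7\}$ and $G_2=\{0,2,6,8\}$. Since $H$ covers the examples,

> $(\dagger)$ $H$ is false in every model of $B$ which contains $G_1$ or $G_2$.

Call a set *quiet* if no two of its members differ by 1, and no two members that are at least 3 differ by 5 or 6. Every quiet set is a model of $B$.

Both $G_1$ and $G_2$ are quiet, so $H$ is false in both. Hence $U\cap S=\emptyset$, and each $G_j$ contains a translate of $U$ by a non-negative amount. In particular $U\subseteq\{0,\dots,7\}$. The distances within $G_1$ are $2,3,5,7$, and those within $G_2$ are $2,4,6,8$. So any two members of $U$ differ by 2. This leaves three cases.

*Case 1: $U=\emptyset$.* Let $Y'=\{i\in\mathbb N\mid i+100\in Y\}$. Since $B$ and $H$ contain no constants, $Y'$ is a model of both. Its least member is 300. Let $X=G_2\cup Y'$.

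The clause $H$ has no negative literals, so it is true in $X$. No pair in $X$ violates (B6). Instances of (B1)–(B5) at positions below 300 hold because $\Phi$ is false there, and the other instances involve only positions on which $X$ and $Y'$ agree. So $X$ is a model of $B$, contradicting $(\dagger)$.

*Case 2: $U=\{u\}$.* Let $\Delta=\{v-u\mid v\in S\}$. Its members are non-zero and at least $-7$. The clause $H$ says that for each true position $i\ge u$ some position $i+d$ with $d\in\Delta$ is true.

Apply this in $Y$ at 400 and at 500. There are $d_1,d_2\in\Delta$ with $400+d_1\in\Lambda$ and $500+d_2\in\Lambda$, and both must be at least 100. If $|d_1-d_2|<20$, then (L2) gives $d_1=0$, which is impossible. So $\Delta$ has members $\alpha,\beta$ with $\beta\ge100$ and $\alpha\ge\beta+20$. Let

$$X=G_2\cup\{j\alpha,\ \ j\alpha+2,\ \ j\alpha+\beta+6,\ \ j\alpha+\beta+8\ \mid\ j\ge0\}.$$

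After $G_2$, this set consists of pairs at distance 2, each preceded by a gap of at least 12. So it is quiet. It contains $6+\beta$ and $8+\beta$, and it contains $i+\alpha$ for every $i\in X$ other than 6 and 8. Thus $H$ is true in $X$, contradicting $(\dagger)$.

*Case 3: $U=\{u,u+2\}$.* Define $\Delta$ as before. Its members are at least $-7$ and differ from 0 and 2. The clause $H$ says that whenever $i\ge u$ and both $i$ and $i+2$ are true, some $i+d$ with $d\in\Delta$ is true.

Suppose $\Delta$ has members $\alpha>\beta\ge20$. The set $X=G_2\cup\{\beta,\ \alpha+6\}$ is quiet. Its only pairs at distance 2 start at 0 and at 6, and it contains $0+\beta$ and $6+\alpha$. So $H$ is true in $X$, contradicting $(\dagger)$. Hence at most one member of $\Delta$ is 20 or more.

Now let $i,\,i+2\in Y$. By (L1), $i\ge800$ and $Y$ has no further member between $i-7$ and $i+19$. Since $H$ is true in $Y$, there is therefore a $d\in\Delta$ with $d\ge20$ and $i+d\in Y$. Taking $i=800$ shows that such a member of $\Delta$ exists. Call it $N$. It is unique, so it serves for every $i$, and $H_N$ is true in $Y$. ∎

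**Theorem 3. Undecidability for two uses.** *There are a fixed Horn theory $B$, fixed goals $E_1,E_2$ and a computable sequence of goals $D_n$, all over one unary predicate and one unary function symbol, such that the tasks $T_n=(B,\{E_1,E_2\},\{D_n\})$ satisfy the following.*

1. *If $n\in K$, then $T_n$ has a definite two-use solution with three literals.*
2. *If $n\notin K$, then $T_n$ has no solution.*

**Proof.** Part 1 follows from Lemma 1, since each $H_N$ covers $E_1$ and $E_2$ in two uses. For part 2, any solution is true in some Herbrand model of $B\cup\overline{D_n}$. By Lemma 2 some $H_N$ does not cover $D_n$, and then $n\in K$ by Lemma 1. ∎

**Corollary 1. No effective completion.**

1. *Take any rule of inductive inference which derives, from each example, at least the definite clauses covering it in two uses. It is undecidable whether $T_n$ has a solution which the rule derives from both positive examples.*
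2. *No algorithm computes from $T_n$ a finite set of literals which is subsumed by at least one solution whenever a solution exists.*

**Proof.** Part 1 is immediate from Theorem 3. For part 2, a clause subsuming a finite set has terms no deeper than those of the set. Up to equivalence there are finitely many clauses over $p$ and $s$ of bounded depth, since there are finitely many components up to renaming. Each can be tested by Theorem 1, and this would decide $K$. ∎

Part 1 applies to the enlarged bottom set of [10]. Part 2 excludes every computable finite truncation of it, and every other computable finite bottom set, whether sound or not.

## 5 Hypotheses with several clauses

*Remark 1.* **A bounded number of clauses.** For each $k\ge1$ it is undecidable whether a task over $p$, $s$ and constants is fitted by a theory of at most $k$ clauses in the symbols of the task.

**Proof.** Add to $T_n$ the positive examples $p(z_1),\dots,p(z_{k-1})$, where the $z_i$ are new constants. If $n\in K$, these atoms together with a suitable $H_N$ fit the task.

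Conversely, let a fitting theory $H$ be true in a Herbrand model $M$ of $B\cup\overline{D_n}$. Replace each clause of $H$ by a component true in $M$. Each $z_i$ must occur in $H$. Otherwise $z_i$ could be reinterpreted as $s^{100}(c_x)$, giving a model of $B\cup H$ in which $p(z_i)$ is false. So at most one component contains a variable.

Any model of $B$, $\overline{E_j}$ and the non-ground part of $H$ on the terms $s^i(c_x)$ can be combined with $M$ on the remaining terms, giving a model of $B\cup H\cup\overline{E_j}$. Hence the non-ground part covers $E_1$ and $E_2$. It is non-empty, since $B\not\models E_1$. It is therefore a solution of $T_n$, and $n\in K$. ∎

The completeness theorem of [10] assumes that the hypothesis introduces no new symbols. For Horn hypotheses undecidability does not depend on this assumption. One cannot even decide whether the number of clauses can be reduced below the number of examples.

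**Theorem 4. Horn programs with invented symbols.** *For $k\geq 1$ and $n\in\mathbb N$ one can compute a monadic task $T^k_n$ with Horn background and $k$ definite positive examples, which themselves fit the task, such that the following hold.*

1. *If $n\in K$, then $T^k_n$ has a definite one-use solution.*
2. *If $n\notin K$, then no Horn theory with fewer than $k$ clauses fits $T^k_n$, whatever new predicate and function symbols it uses.*

**Proof.** Let $B^k$ be $B$ together with

$$g_j(x)\leftarrow[3]\qquad\text{and}\qquad g_j(x)\leftarrow g_j(s(x))\qquad(1\le j\le k).$$

The positive examples are $g_j(x)\leftarrow[0],[2]$ and the negative example is $D_n$. Any model of $B$ extends to a model of $B^k$ and of the positive examples by making each $g_j$ true everywhere. The closure of $\overline{D_n}$ under (B1) and (B3) is a model of $B$, so the positive examples fit the task. Each $H_N$ covers each positive example in one use, so part 1 follows from Lemma 1.

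Let $H$ be a Horn theory which covers the positive examples and has no clause with head predicate $g_j$, for some $j$. Such a $j$ exists if $H$ has fewer than $k$ clauses. Let $c$ be a new constant and put

$$F=B^k\cup H\cup\{p(c),\ p(s^2(c))\}.$$

If $F$ is unsatisfiable, then $B^k\cup H\models H_3$. Otherwise $F$ has a least Herbrand model [10, Corollary 1], which contains $g_j(c)$. Only the two displayed clauses can derive this atom, so the least model contains $p(s^N(c))$ for some $N\ge3$. Hence $F\models p(s^N(c))$, and so $B^k\cup H\models H_N$. In both cases, if $n\notin K$ then $H$ covers $D_n$ by Lemma 1. ∎

Taking $k=2$ shows that Theorem 2 fails if the solution is required to be Horn. The same contrast appears when the vocabulary is restricted instead of the number of clauses. For a set $V$ of unary predicates of a monadic task, a *$V$-theory* is a theory built from $V$, the unary function symbols of the task and variables.

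**Theorem 5. Restricted vocabulary.** *Given a monadic task with an arbitrary clausal background and a set $V$, it is decidable whether some $V$-theory fits the task. Whether some Horn $V$-theory fits it is $\Sigma^0_1$-complete.*

**Proof.** The second problem is in $\Sigma^0_1$ because monadic entailment is decidable. Hardness follows from the proof of Theorem 4 with $k=1$ and $V=\{p\}$.

For the first problem, a finite disjunction of $V$-theories is equivalent to a $V$-theory, by standardising apart and distributing. So the negative examples may be treated separately. Fix one of them, $D$.

Say that a Herbrand interpretation $M'$ is *assembled from* $M$ if for each constant $c$ there is a ground term $t_c$ such that the type of $c$ in $M'$ and the type of $t_c$ in $M$ contain the same $V$-literals. In that case every $V$-theory true in $M$ is true in $M'$. Call a Herbrand model $M$ of $B\cup\overline D$ *good* if no model of any $B\cup\overline E$, $E\in\mathcal E^+$, is assembled from it.

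Goodness is an MSO property of $M$. To describe $M'$, quantify over the terms $t_c$ and, separately for each $c$, over one set of extensions of $t_c$ for each predicate. It therefore suffices to show that a fitting $V$-theory exists if and only if a good model exists.

If $H$ fits, then every Herbrand model of $B\cup\overline D\cup H$ is good. Conversely, if there is a good model, then by Theorem 1 there is a regular one, $M$. Let $J_d$ be a $V$-theory saying that every $x$ agrees with some term of $M$ on all $V$-literals of depth at most $d$. It is true in $M$, so it does not cover $D$. Also $J_{d+1}\models J_d$.

Suppose some $E\in\mathcal E^+$ is covered by no $J_d$. By compactness, $B\cup\overline E$ has a Herbrand model $M'$ satisfying every $J_d$. Since $M$ has finitely many types, each constant of $M'$ agrees with a single term of $M$ at all depths. So $M'$ is assembled from $M$, a contradiction. Hence $J_d$ fits for all large $d$. ∎

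The decidable half parallels the result of [3] for unions of conjunctive queries.

## 6 The classification

The first lemma is an application of Plotkin's least generalisation, in the manner of [11].

**Lemma 3. Function-free tasks.** *For function-free tasks it is decidable whether there is a solution, a Horn solution, a definite solution or a one-use solution.*

**Proof.** The Herbrand base is finite, so entailment is decidable. Take the clause of all ground literals, together with the clauses $\mathrm{BOT}(M)$ for all Herbrand models $M$ of the theories $B\cup\overline E$, $E\in\mathcal E^+$. Replace the constants not occurring in the task by variables. Let $L$ be the least generalisation of these clauses under subsumption [13].

A clause in the symbols of the task covers all the positive examples if and only if it subsumes $L$. If $H$ is a solution and $H\theta\subseteq L$, then $H\theta$ is also a solution, and it is Horn or definite if $H$ is. So it suffices to test the subsets of $L$. For one-use solutions, use the sets $\bot(B,E)$ in place of the sets $\mathrm{BOT}(M)$. ∎

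**Lemma 4. Non-monadic signatures.** *Let a signature contain a predicate $p$ and a function symbol $f$, both of positive arity and not both unary. Then entailment is $\Sigma^0_1$-hard and induction is $\Sigma^0_2$-hard. The latter holds on tasks with definite background, two positive and one negative ground definite example, which have a ground atom as a solution if they have any solution.*

**Proof.** Use the constants $0,a,d,h,c_1,c_2$. Put $s(t)=f(t,0,\dots,0)$. Let $\langle u,v\rangle$ be the atom $p(u,v,0,\dots,0)$ if $p$ is not unary, and $p(f(u,v,0,\dots,0))$ otherwise. Let $|t|=0$ for a constant $t$, and let $|f(t_1,\dots)|=|t_1|+1$.

Call a two-counter machine *total* if it halts from the counter values $(0,k)$ for every $k$. Totality is $\Pi^0_2$-hard, by reduction from totality of register programs [17]. Minsky's simulation [8] stores the registers as exponents of primes in one counter and ignores other prime factors. It is enough to let the program begin by clearing its work registers, and to let the machine halt at once when $k=0$.

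Take a machine with instructions $0,\dots,r-1$, starting at 0. Write

$$A(y)=\langle a,y\rangle,\qquad Z(x)=\langle d,x\rangle,\qquad C_j(x,y)=\langle s^{j+1}(x),y\rangle .$$

The positive examples are $e_1=\langle c_1,0\rangle$ and $e_2=\langle c_2,0\rangle$. The negative example $D$ is $\langle h,0\rangle\leftarrow Z(0)$. The background contains

$$e_1\leftarrow A(y),\qquad e_2\leftarrow A(y),\qquad C_0(0,y)\leftarrow A(y),\qquad Z(s^r(x))\leftarrow Z(x).$$

It also contains the following clauses for each instruction $j$. Here $j'$ is the next instruction, $j''$ is the next instruction when the tested counter is zero, and $c$ ranges over the six constants.

| Instruction $j$ | Clauses |
|---|---|
| increment counter 1 | $C_{j'}(s^r(x),y)\leftarrow C_j(x,y),Z(x)$ |
| increment counter 2 | $C_{j'}(x,s(y))\leftarrow C_j(x,y),Z(x)$ |
| test and decrement counter 1 | $C_{j'}(x,y)\leftarrow C_j(s^r(x),y),Z(x)$ and $C_{j''}(0,y)\leftarrow C_j(0,y)$ |
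| test and decrement counter 2 | $C_{j'}(x,y)\leftarrow C_j(x,f(y,z_2,\dots)),Z(x)$ and $C_{j''}(x,c)\leftarrow C_j(x,c),Z(x)$ |
| halt | $\langle h,0\rangle\leftarrow C_j(x,y),Z(x)$ |

Consider the least model of the background together with $Z(0)$ and a ground atom $A(t)$. In it $Z$ holds exactly of the terms $s^{ri}(0)$. The atom $\langle s^{ri+j+1}(0),t'\rangle$ represents instruction $j$ with counters $(i,|t'|)$, and the clauses carry out the steps of the machine. So $A(t)$ covers $D$ if and only if the machine halts from $(0,|t|)$. If the machine is not total, some $A(s^k(0))$ is therefore a solution.

Now let the machine be total and let a clause $H$ cover $e_1$ and $e_2$. The empty interpretation is a model of the background in which $e_1$ is false. So $H$ is false in it, and has no negative literals. For $i=1,2$, the interpretation in which only $e_i$ and the atoms $A(t)$ are false is also a model of the background. So there are ground substitutions $\theta_i$ with

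$$H\theta_i\subseteq\{e_i\}\cup\{A(t)\mid t\text{ ground}\}.$$

Obtain $\theta$ from $\theta_1$ by replacing $c_1$ with $a$ throughout its range. Let $l\in H$. If $l\theta_1$ has the form $A(t)$, then so has $l\theta$. If $l\theta_1=e_1$, then the occurrence of $c_1$ in it was supplied by $\theta_1$, since $l\theta_2$ has $a$ or $c_2$ at that place. In this case $l\theta=A(0)$.

Thus $H$ entails a disjunction of atoms $A(t)$, each of which covers $D$. Hence $H$ covers $D$, and the task has no solution. ∎

The main result can now be stated.

**Theorem 6. Classification of signatures.** *Let $\sigma$ be a finite signature, and consider tasks over $\sigma$ with arbitrary clausal backgrounds.*

1. *If $\sigma$ has no function symbol, or no predicate of positive arity, then entailment, induction by original IE and induction are decidable.*
2. *Otherwise, if $\sigma$ is monadic, then entailment and induction by original IE are decidable, and induction is $\Sigma^0_1$-complete.*
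3. *In all remaining cases entailment is $\Sigma^0_1$-complete, and both induction problems are $\Sigma^0_2$-complete.*

*The lower bounds hold for Horn backgrounds with two positive and one negative Horn example. The classification of induction, with no limit on uses, is unchanged if solutions are required to be Horn or to be definite.*

**Proof.** In case 1 every task is function-free, and Lemma 3 applies.

In case 2 entailment is decidable by Theorem 1, and induction by original IE is decidable by Theorem 2. Candidate solutions can be enumerated and tested, so induction is in $\Sigma^0_1$. The signature contains a unary predicate and a unary function symbol, so Theorem 3 gives hardness.

In case 3 entailment and covering in one use are recursively enumerable. Being a solution, or a one-use solution, is therefore the conjunction of a $\Sigma^0_1$ condition and a $\Pi^0_1$ condition. So both induction problems are in $\Sigma^0_2$. Lemma 4 gives hardness, since a ground solution is a one-use solution.

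In both reductions a task either has a definite solution or has no solution at all. Together with Lemma 3, this gives the last assertion. ∎

## 7 Discussion

Muggleton [10] asked whether his approach could be made complete for arbitrary clausal background theories. If only completeness is wanted, any Herbrand model of $B\cup\overline E$ can replace the least one. If the method must also decide whether the examples have a solution, then Theorem 6 shows that the answer depends on the signature and not on whether the background is Horn. Arbitrary clausal backgrounds can be handled when clauses are function-free. Every other signature fails already for Horn backgrounds, and there induction lies exactly one Turing jump above entailment.

For monadic languages and general clauses as hypotheses, Theorems 2 and 3 show that the incompleteness of the original IE cannot be removed without losing decidability. One use of the hypothesis is decidable. Two uses, as in Yamamoto's example, are not.

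Two questions remain. The procedures of Theorems 2 and 5 rest on Rabin's theorem, and their exact complexity has not been determined. Also, the proof of Theorem 3 lets the hypothesis be used without limit when the negative example is tested. It would be of interest to classify the problems in which uses are bounded on positive and negative examples alike.
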